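\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\cl}{cl}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathscr{C}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\rc}{\rho^{\mathrm{crit}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Optimal Forgery and Suppression of Ratings:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users of a recommendation system can disguise their interests by submitting
false ratings and withholding genuine ones. Parra-Arnau, Rebollo-Monedero and
Forn\'e found, in closed form, the combination of these two actions that brings
a user's profile closest to the population's in Kullback-Leibler divergence.
They also determined the rates at which the two profiles can be made equal.
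Their proof solves the Karush-Kuhn-Tucker conditions of a resource allocation
problem case by case.

We give a short, elementary proof of their whole theorem, including uniqueness
of the optimal strategies. The two rates are replaced by two levels, at which
the ratio of the user's profile to the population's is clipped. In these
coordinates the region of positive privacy risk is a triangle, and a single
inequality proves optimality on its entire closure. The only fact required from
information theory is that the divergence between distinct distributions is
positive.
\end{abstract}

\begin{IEEEkeywords}
Information privacy, Kullback-Leibler divergence, information projection,
data perturbation, recommendation systems.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
\noindent
A recommender learns what people like from the items they rate. The record that
makes its suggestions useful can also expose interests that a person would
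rather keep private. A user who distrusts the recommender has two defenses that
need nobody's cooperation. One is to rate items of no real interest, and the
other is to leave some items of real interest unrated. Both degrade the
recommendations, so the user will allow only a limited amount of each, and must
decide where to spend it.

Parra-Arnau, Rebollo-Monedero and Forn\'e~\cite{PRF} posed this decision as the
minimization of a Kullback-Leibler (KL) divergence at given rates of forgery and
suppression. Their main result~\cite[Theorem~3]{PRF} describes the boundary of
the set of rates at which the minimum is zero. Up to and including that
boundary, it gives the optimal strategies and the minimum explicitly.

The answer is much simpler than its derivation. The proof in~\cite{PRF} first
solves the Karush-Kuhn-Tucker (KKT) conditions of a general resource allocation
problem. The solution is divided into four cases with distinct multipliers and
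three with equal multipliers. Conditions on the multipliers are then converted
into intervals of rates, and the boundary receives a separate treatment.

\subsection{Contribution and Plan of this Paper}
\noindent
We prove the full theorem by a shorter route. To the forgery rate we attach a
level $a$, and to the suppression rate a level $b$. The proof then rests on two
observations.
\begin{itemize}
\item If $a\le b$, clipping the ratios of the user's profile to the population's
at $a$ and $b$ is optimal. The reason is that a linear cost is minimized by
adding mass where the cost is lowest and removing it where the cost is highest.
\item The levels are continuous coordinates for the rates, and the risk vanishes
exactly when $a\ge b$. The boundary is thus a diagonal, and the intervals in the
theorem only record where $a$ and $b$ fall among the ratios.
\end{itemize}
Zero rates, tied ratios and boundary points need no separate optimality
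argument. We use no optimality conditions, differentiation or majorization, and
no result of~\cite{PRF}.

Sec.~\ref{sec:art} discusses earlier work and the ideas we take from it.
Sec.~\ref{sec:model} sets up the problem. The proof is contained in
Sec.~\ref{sec:closed}, and the rest of Sec.~\ref{sec:theory} gives consequences
and an example. Sec.~\ref{sec:conclusion} concludes.

\section{State of the Art}
\label{sec:art}
\noindent
Forgery alone was optimized in~\cite{RF}, and suppression alone, with entropy as
the privacy measure, in~\cite{Tag}. The joint problem was solved in~\cite{PRF},
which contains the only proof of the full theorem known to us.

When the two rates are equal, the attainable profiles form a total-variation
ball, and this case has a literature of its own. Clipped likelihood ratios
appear in Huber's robust tests~\cite{Huber}. Ho and Yeung~\cite{HY} found the
distribution of maximum entropy in such a ball. Horodecki, Oppenheim and
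Sparaciari~\cite{HOS} showed that a distribution clipped at two levels is
majorized by every other member of the ball, by comparing partial sums over three
ranges of indexes; see also~\cite{MNW}. Our functions $F$ and $G$ below are
weighted versions of the two functions that define their levels.

The closest recent work is by Gour~\cite[Theorem~6]{Gour}, who allows an
arbitrary reference distribution. He proves that the clipped vector is minimal in
the ball under relative majorization, and deduces by data processing that it
minimizes every divergence. These results cover more objectives than the theorem
of~\cite{PRF}, but they are stated for a single radius. They do not describe
unequal rates or the boundary curve in the plane of rates.

Our optimality argument is Csisz\'ar's way of recognizing an information
projection through a Pythagorean inequality~\cite{Csiszar}. We prove the instance
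that we need. Neither this device nor clipping is new. Our contribution is to
apply the device directly to the pair of strategies, and to use the two levels as
independent coordinates, so that the rest of the theorem can be read off a
triangle.

\section{Privacy Protection via Forgery and Suppression of Ratings}
\label{sec:model}
\noindent
This section recalls the model of~\cite{PRF} and fixes notation.

\subsection{User Profiles and Strategies}
\noindent
Items fall into $n\ge2$ categories. The user's profile $q$ and the population's
profile $p$ are probability vectors on $\{1,\dots,n\}$. The user chooses a
\emph{forgery rate} $\rho$ and a \emph{suppression rate} $\sigma$, with
$(\rho,\sigma)$ in $\cD=[0,\infty)\times[0,1)$. A pair of \emph{strategies}
$r,s\in\mathbb{R}^n$ is \emph{feasible} if
\[
r\ge0,\qquad s\ge0,\qquad q+r-s\ge0,\qquad
\sum_k r_k=\rho,\qquad \sum_k s_k=\sigma .
\]
An observer then sees the \emph{apparent profile}
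\[
t=\frac{q+r-s}{m},\qquad m=1+\rho-\sigma>0 .
\]
Inequalities between vectors are componentwise, as is the operation
$z^+=\max\{z,0\}$.

\subsection{Formulation of the Trade-Off}
\noindent
Privacy risk is measured by $\D(t\,\|\,p)=\sum_k t_k\log(t_k/p_k)$, with binary
logarithms and $0\log0=0$. We shall use Gibbs' inequality~\cite{CT}: the
divergence between two probability vectors is nonnegative, and is zero only if
they are equal. The \emph{privacy-forgery-suppression function} is
\begin{equation}
\label{eq:problem}
\cR(\rho,\sigma)=\min_{(r,s)\text{ feasible}}\D(t\,\|\,p).
\end{equation}
The \emph{critical-privacy region} is
$\cC=\{(\rho,\sigma)\in\cD:\cR(\rho,\sigma)=0\}$, and its complement in $\cD$ is
$\bar\cC$. Closures and boundaries are taken relative to $\cD$.

\section{Optimal Forgery and Suppression of Ratings}
\label{sec:theory}
\noindent
As in~\cite{PRF}, we assume that all $q_k$ and $p_k$ are positive, and label the
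categories so that the ratios $x_k=q_k/p_k$ satisfy
\[
x_1\le\dots\le x_n .
\]
We also take $q\ne p$, so that $x_1<x_n$. This is implicit in the boundary
formula of~\cite{PRF}: if $q=p$, the strategies $r=\rho p$ and $s=\sigma p$ give
zero risk at all rates, so $\bar\cC$ is empty and there is no boundary to
describe.

\subsection{Closed-Form Solution}
\label{sec:closed}
\noindent
We first introduce the levels and solve~\eqref{eq:problem} in terms of them, in
Lemma~\ref{lem:clip}. Theorem~\ref{thm:main} will follow by changing back to the
rates.

The mass needed to raise all ratios to at least $\lambda$, and the mass that must
be removed to lower all of them to at most $\lambda$, are
\[
F(\lambda)=\sum_k(\lambda p_k-q_k)^+,\qquad
G(\lambda)=\sum_k(q_k-\lambda p_k)^+ .
\]
Both functions are continuous. The function $F$ is zero up to $x_1$ and maps
$[x_1,\infty)$ strictly increasingly onto $[0,\infty)$. The function $G$ maps
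$(0,x_n]$ strictly decreasingly onto $[0,1)$. Hence the equations
\begin{equation}
\label{eq:levels}
\rho=F(a),\qquad \sigma=G(b)
\end{equation}
define a homeomorphism between $\cD$ and $[x_1,\infty)\times(0,x_n]$. We call
$a$ and $b$ the \emph{levels} of $(\rho,\sigma)$.

\begin{lemma}[Clipping]
\label{lem:clip}
If $a\le b$, the unique minimizer in~\eqref{eq:problem} is
\[
r^*=(ap-q)^+,\qquad s^*=(q-bp)^+ .
\]
Its apparent profile is $t^*_k=p_kc_k/m$, where $c_k=\min\{\max\{x_k,a\},b\}$.
\end{lemma}

\begin{IEEEproof}
Since $a\le b$, we have $q_k+r^*_k-s^*_k=p_kc_k>0$. Together
with~\eqref{eq:levels}, this shows that $(r^*,s^*)$ is feasible and has the
stated profile.

Put $w_k=\log(t^*_k/p_k)=\log(c_k/m)$. These numbers lie between $\log(a/m)$ and
$\log(b/m)$. They take the lower value wherever $r^*_k>0$, and the upper value
wherever $s^*_k>0$. Every feasible $(r,s)$ therefore satisfies
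\[
\sum_k r_kw_k\ge\rho\log\frac am=\sum_k r^*_kw_k,\qquad
\sum_k s_kw_k\le\sigma\log\frac bm=\sum_k s^*_kw_k .
\]
As $t=(q+r-s)/m$, it follows that
$\sum_k t_kw_k\ge\sum_k t^*_kw_k=\D(t^*\|\,p)$, and so
\begin{equation}
\label{eq:pyth}
\D(t\,\|\,p)=\D(t\,\|\,t^*)+\sum_k t_kw_k\ \ge\ \D(t\,\|\,t^*)+\D(t^*\|\,p).
\end{equation}
By Gibbs' inequality, $(r^*,s^*)$ is optimal, and any minimizer has $t=t^*$, that
is, $r-s=r^*-s^*$. Because $r^*$ and $s^*$ have disjoint supports, this gives
$r\ge(r-s)^+=r^*$. Both $r$ and $r^*$ sum to $\rho$, so $r=r^*$ and then $s=s^*$.
\end{IEEEproof}

To state the theorem we need the notation of~\cite{PRF}. Let
$Q_i=\sum_{k\le i}q_k$ and $\bar Q_j=\sum_{k\ge j}q_k$, and define $P_i$ and
$\bar P_j$ likewise from $p$. The \emph{forgery}, \emph{suppression} and
\emph{critical thresholds} are
\[
\rho_i=P_ix_i-Q_i,\qquad
\sigma_j=\bar Q_j-\bar P_jx_j,\qquad
\rc_j(\sigma)=\frac{P_{j-1}}{\bar P_j}(\bar Q_j-\sigma)-Q_{j-1},
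\]
the last for $j\ge2$. For $i<j$, merging the first $i$ categories into one, and
the categories from $j$ on into another, gives the vectors
\begin{align*}
\tilde q&=(Q_i,q_{i+1},\dots,q_{j-1},\bar Q_j), & \tilde r&=(\rho,0,\dots,0),\\
\tilde p&=(P_i,p_{i+1},\dots,p_{j-1},\bar P_j), & \tilde s&=(0,\dots,0,\sigma).
\end{align*}

\begin{theorem}[Parra-Arnau, Rebollo-Monedero and Forn\'e]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] $\partial\cC\subset\cC$, and
\[
\partial\cC=\bigcup_{j=2}^n
\bigl\{(\rc_j(\sigma),\sigma):\sigma\in[\sigma_j,\sigma_{j-1}]\bigr\}.
\]
\item[(ii)] For each $(\rho,\sigma)\in\cl\bar\cC$ there is exactly one pair of
indexes $1\le i<j\le n$ with
\begin{equation}
\label{eq:cell}
\rho\in(\rho_i,\rho_{i+1}],\qquad \sigma\in(\sigma_j,\sigma_{j-1}],
\end{equation}
where the first interval is taken closed if $i=1$, and the second if $j=n$. For
these indexes, $\rho\le\rc_j(\sigma)\le\rho_j$, the unique optimal strategies are
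\[
r^*_k=\begin{cases}\dfrac{p_k}{P_i}(Q_i+\rho)-q_k,&k\le i,\\[1ex]
0,&k>i,\end{cases}
\qquad
s^*_k=\begin{cases}0,&k<j,\\
q_k-\dfrac{p_k}{\bar P_j}(\bar Q_j-\sigma),&k\ge j,\end{cases}
\]
and
\[
\cR(\rho,\sigma)=
\D\left(\left.\frac{\tilde q+\tilde r-\tilde s}{1+\rho-\sigma}\,\right\|\tilde p\right).
\]
\end{enumerate}
\end{theorem}

In~\cite{PRF}, once $j$ is fixed, the symbol $\rho_j$ denotes our
$\rc_j(\sigma)$, so the interval for $i=j-1$ ends at that value. The inequalities
$\rho\le\rc_j(\sigma)\le\rho_j$ show that both conventions select the same
indexes.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We express the thresholds through $F$ and $G$, and then prove both statements in
the coordinates $(a,b)$. The sign of $\lambda p_k-q_k$ is that of $\lambda-x_k$.
Hence $F(x_k)=\rho_k$ and $G(x_k)=\sigma_k$ for all $k$, and
\begin{equation}
\label{eq:pieces}
F(\lambda)=P_i\lambda-Q_i\ \text{ on }[x_i,x_{i+1}],\qquad
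G(\lambda)=\bar Q_j-\bar P_j\lambda\ \text{ on }[x_{j-1},x_j].
\end{equation}
Taking $i=j-1$ and eliminating $\lambda$ gives
\begin{equation}
\label{eq:crit}
F(\lambda)=\rc_j(G(\lambda))\ \text{ on }[x_{j-1},x_j].
\end{equation}

\emph{Statement (i).} If $a<b$, then $c_1=a<b=c_n$ in Lemma~\ref{lem:clip}, so
$t^*\ne p$ and $\cR>0$. If $a\ge b$, then $\rho\ge F(b)$, and the strategies
\[
r=(bp-q)^++(\rho-F(b))\,p,\qquad s=(q-bp)^+
\]
are feasible with $q+r-s=(b+\rho-F(b))\,p$. Thus $t=p$ and $\cR=0$.

In the coordinates $(a,b)$, therefore, $\cC$ is the closed set $a\ge b$, and
$\bar\cC$ is the nonempty triangle $x_1\le a<b\le x_n$. The closure of the latter
is $x_1\le a\le b\le x_n$, and $\partial\cC=\cC\cap\cl\bar\cC$ is its side
$a=b\in[x_1,x_n]$. As $b$ runs over $[x_{j-1},x_j]$ along this side,
$\sigma=G(b)$ runs over $[\sigma_j,\sigma_{j-1}]$, and $\rho=F(b)=\rc_j(\sigma)$
by~\eqref{eq:crit}. This proves~(i).

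\emph{Statement (ii).} Now $x_1\le a\le b\le x_n$. By the strict monotonicity of
$F$ and $G$, condition~\eqref{eq:cell} says that
\[
a\in(x_i,x_{i+1}],\qquad b\in[x_{j-1},x_j),
\]
again with closed intervals for $i=1$ and for $j=n$. Each of these two families
of intervals partitions $[x_1,x_n]$, so $i\in\{1,\dots,n-1\}$ and
$j\in\{2,\dots,n\}$ exist and are unique. We have $i<j$, since $i\ge j\ge2$ would
give $a>x_i\ge x_j\ge b$. Applying $F$ to $a\le b\le x_j$ yields
$\rho\le\rc_j(\sigma)\le\rho_j$.

By~\eqref{eq:levels} and~\eqref{eq:pieces},
\[
a=\frac{Q_i+\rho}{P_i},\qquad b=\frac{\bar Q_j-\sigma}{\bar P_j},
\]
and the strategies of Lemma~\ref{lem:clip} become the stated ones. Finally, $c_k$
equals $a$ for $k\le i$, equals $x_k$ for $i<k<j$, and equals $b$ for $k\ge j$.
Grouping the terms of $\D(t^*\|\,p)$ accordingly gives
\[
\cR(\rho,\sigma)=\frac{Q_i+\rho}{m}\log\frac{Q_i+\rho}{mP_i}
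+\sum_{i<k<j}\frac{q_k}{m}\log\frac{q_k}{mp_k}
+\frac{\bar Q_j-\sigma}{m}\log\frac{\bar Q_j-\sigma}{m\bar P_j},
\]
which is the divergence in~(ii).
\end{IEEEproof}

In words, forgery raises a floor under the ratios $q_k/p_k$, and suppression
lowers a ceiling over them. A threshold is crossed whenever one of the levels
passes a ratio. The risk reaches zero when the floor meets the ceiling.

\subsection{Orthogonality, Continuity and Proportionality}
\noindent
Several properties established separately in~\cite{PRF} are visible in
Lemma~\ref{lem:clip}. The strategies are orthogonal, $r^*_ks^*_k=0$, because no
ratio is both below $a$ and above $b$. They are continuous on $\cl\bar\cC$
because the levels are. The profile $t^*$ is proportional to $p$ on each clipped
block, with factors $a/m$ and $b/m$. The thresholds $\rho_k=F(x_k)$ and
$\sigma_k=G(x_k)$ are monotone in $k$, with ties exactly where the ratios tie.

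\subsection{Other Divergences and Unrated Categories}
\noindent
The proof of Lemma~\ref{lem:clip} uses the logarithm mainly to order the weights
$w_k$, and it adapts to other objectives. That one allocation can be optimal for
a whole family of convex costs is known for equal rates~\cite{Gour} and for
resource allocation under submodular constraints~\cite{SGH}. The adaptation below
also removes the assumption $q_k>0$, which only 4\,099 of the 69\,878 users in
the experiments of~\cite{PRF} satisfy.

\begin{corollary}[Convex Costs and Zero Entries]
\label{cor:ext}
Allow $q$ to have zero entries. Let $f$ be convex on $[0,\infty)$ and
differentiable on $(0,\infty)$. If $a\le b$, the pair $(r^*,s^*)$ of
Lemma~\ref{lem:clip} minimizes $\sum_k p_kf(t_k/p_k)$ over the feasible
strategies. It is the only minimizer if $f$ is strictly convex.
\end{corollary}

\begin{IEEEproof}
The levels are defined as before, and $(r^*,s^*)$ is still feasible. Suppose
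first that $a>0$, and put $w_k=f'(c_k/m)$. Since $f'$ is nondecreasing, $w$ is
smallest on the support of $r^*$ and largest on that of $s^*$. Hence
$\sum_k(t_k-t^*_k)w_k\ge0$, as in Lemma~\ref{lem:clip}. Bounding $f$ below by its
tangents gives
\[
\sum_k p_kf(t_k/p_k)-\sum_k p_kf(t^*_k/p_k)\ge\sum_k(t_k-t^*_k)w_k\ge0 .
\]
For strictly convex $f$, equality forces $t=t^*$, and then $(r,s)=(r^*,s^*)$ as
before. If $a=0$, then $\rho=0$, and feasibility forces $r_k=s_k=t_k=0$ wherever
$q_k=0$. The same argument then applies to the remaining indexes, on which
$c_k>0$.
\end{IEEEproof}

\subsection{Numerical Example}
\noindent
Take the profiles used in~\cite{PRF}, namely $q=(0.13,0.44,0.43)$ and
$p=(0.38,0.39,0.23)$, whose ratios are $x\simeq(0.342,1.128,1.870)$. For
$\rho=0.1$ and $\sigma=0.2$, the levels are $a=0.23/0.38\simeq0.605$ and
$b=0.67/0.62\simeq1.081$. Both lie between $x_1$ and $x_2$, so $i=1$ and $j=2$.
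Clipping gives
\[
r^*=(0.1,0,0),\qquad s^*\simeq(0,0.019,0.181),\qquad
t^*\simeq(0.256,0.468,0.276),
\]
and $\cR\simeq0.050$. For $\sigma=0.3$ the ceiling drops to $b\simeq0.919$, and
the floor meets it at $\rho=F(b)\simeq0.219$. These values agree with those
reported in~\cite{PRF}.

\section{Conclusion}
\label{sec:conclusion}
\noindent
The closed-form solution of~\cite{PRF} specifies which ratings a user should
forge and which to withhold, and at what rates the user's profile can be made to
match the population's. We have derived all of it from the change of
coordinates~\eqref{eq:levels} and the inequality~\eqref{eq:pyth}. The coordinates
account for the thresholds and the boundary of the critical-privacy region. The
inequality accounts for optimality and uniqueness. The same reasoning covers other
convex measures of risk, and users who have left some categories unrated.

\end{document}
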